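\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\bf\Large Can brains of full period\\[4pt] generate random numbers?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
\vspace{-0.3cm}
{\small
We construct McCulloch-Pitts networks with $n$ neurons that run through
all $2^n$ states and in which, from a random initial state,
$n^{1-\varepsilon}$ of the neurons look random. This holds
unconditionally for one-pass tests with $n^{\delta}$ bits of memory, for
some $\delta=\delta(\varepsilon)>0$. It holds for all tests of
polynomial size if there are pseudorandom functions of logarithmic
depth. If there are also balanced local pseudorandom generators of cubic
stretch, then a constant fraction of the neurons can look random; more
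than half never can. The construction also shows that there are
$2^{\Omega(n\log n)}$ nonisomorphic networks of period $2^n$ and that
recognizing them is PSPACE-complete under Turing reductions.
}

\section{Introduction}\label{sec.intro}

An electroencephalogram taken well before an epileptic seizure shows
little visible pattern; during the seizure, it often turns rhythmic.
Chv\'atal and Goldsmith~\cite{CG} asked whether the classical model of
the brain due to McCulloch and Pitts~\cite{MP} can imitate the first of
these two kinds of activity with no input from outside.

A function $f:\{0,1\}^n\rightarrow\{0,1\}$ is a {\em threshold
function\/} if the set where it equals $1$ is the intersection of
$\{0,1\}^n$ with a half-space. A {\em McCulloch-Pitts network\/} with
$n$ neurons is a mapping
\[
\Phi(x)=(f_1(x),f_2(x),\ldots,f_n(x))
\]
of $\{0,1\}^n$ into itself whose coordinates are threshold functions.
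A state $x$ records which neurons are firing, and $\Phi(x)$ is the state
one step later. We say that $\Phi$ has {\em full period\/} if it
permutes the $2^n$ states in a single cycle.

Chv\'atal and Goldsmith took full period as the first requirement on a
disorderly network, and they met it for every $n$. Their network is a
binary counter written in different coordinates. As a generator of
numbers, it fails every test in the battery {\tt SmallCrush}~\cite{LS},
and they asked for a network that passes. Elyada and Horn~\cite{EH} had
also asked whether such networks can produce pseudorandom sequences.

Chv\'atal, Goldsmith, and Yang~\cite{CGY} then proved that
McCulloch-Pitts networks do not provide weak pseudorandom functions when
all the neurons are visible. They pointed to two ways around this
obstacle: one may restrict the observer, for instance by bounding its
memory, or one may hide some of the neurons. For a single visible
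neuron, they report a referee's argument that obtains pseudorandom bits
by wiring a circuit for a one-way function into the network. They also
report a $37$-neuron network from Goldsmith's thesis whose first bit
passes {\tt SmallCrush}. They make no claim about the period in either
case.

\section{The question}\label{sec.que}

Can one network have full period and also look random on many of its
neurons?

Full period rules out the usual way of computing with neurons. Over the
whole cycle, the $n$ bits of the state are independent and unbiased, and
so no neuron holds a constant or duplicates another. Furthermore, a
network of full period commutes with complementation, which forces every
neuron to depend on all $n$ neurons when
$n\ge 3$~\cite[Section~4]{ZA}. Thus a circuit cannot simply be attached
to a counter.

To make the question precise, let $V$ be a set of neurons. The {\em
recording\/} of length $T$ on $V$ consists of the restrictions to $V$ of
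\[
x,\;\Phi(x),\;\ldots,\;\Phi^{T-1}(x),
\]
where $x$ is uniformly distributed on $\{0,1\}^n$. The {\em advantage\/}
of a test is the absolute difference between its probabilities of
accepting the recording and of accepting $T|V|$ independent unbiased
bits. Networks $\Phi_n$ are {\em pseudorandom on\/} sets $V_n$ if, for
recordings of any polynomial length, every family of circuits of
polynomial size has advantage $n^{-\omega(1)}$. The tests may depend on
the network: only the initial state is secret. If the neurons of $V$ are
listed first, then the recording gives the leading $|V|$ binary digits
of the numbers produced by the generator $g_\Phi$
of~\cite[Section~5]{CG}.

Recordings can be recognized in nondeterministic polynomial time, and so
a proof of pseudorandomness with no assumptions would show that NP has
no circuits of polynomial size. We shall use two assumptions, in both of
which the adversaries are circuits of polynomial size.
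\begin{itemize}
\item[(A)] {\em Pseudorandom functions of logarithmic depth.\/} There
are circuits $C_b(K,\cdot)$ of fan-in two and depth $O(\log b)$ such
that, when the key $K$ is a uniformly random string, $C_b(K,\cdot)$ is a
pseudorandom function from $\{0,1\}^{2b}$ to $\{0,1\}$.
\item[(B)] {\em Balanced local generators.\/} For some constant $d$,
there are pseudorandom generators
$P_s:\{0,1\}^s\rightarrow\{0,1\}^{s^3}$ in which each output depends on
at most $d$ inputs and each input affects at most $ds^2$ outputs.
\end{itemize}
Naor and Reingold~\cite{NR} obtain functions as in (A) from the
decisional Diffie-Hellman assumption (here the group is built into the
circuit). The standard candidate for (B) is Goldreich's
function~\cite{Gol} on a suitable random hypergraph; see~\cite{AK}.

\section{The answer}\label{sec.ans}

\begin{theorem}\label{thm.main}
Let $0<\varepsilon<1$. For each of the following statements there are
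McCulloch-Pitts networks $\Phi_n$ with $n$ neurons and full period, one
for every sufficiently large $n$, that satisfy it.
\begin{itemize}
\item[(i)] For some constant $\delta>0$ and some set of at least
$n^{1-\varepsilon}$ neurons, every test that reads a recording of length
at most $2^{n^\delta}$ once, in order, with $n^\delta$ bits of memory
has advantage at most $2^{-n^\delta}$. These networks can be constructed
in polynomial time.
\item[(ii)] Assuming {\rm (A)}, the networks are pseudorandom on at
least $n^{1-\varepsilon}$ neurons. If only every $L$-th state is
recorded, for a suitable $L\le n^\varepsilon$, then they are
pseudorandom on $(1-o(1))n$ neurons.
\item[(iii)] Assuming {\rm (A)} and {\rm (B)}, the networks are
pseudorandom on $\Omega(n)$ neurons, with every state recorded.
\end{itemize}
\end{theorem}

The proof has three parts. In Section~\ref{sec.ring}, we let words
travel around rings of reversible gates, and we join the many cycles of
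this system into one by corrections that hardly ever touch the rings. In
Section~\ref{sec.prog}, we show how the gates can compute with no blank
workspace. In Section~\ref{sec.prng}, we make them compute pseudorandom
bits. Section~\ref{sec.count} contains two further consequences of the
construction.

First, let us note that (iii) is best possible up to the constant.

\begin{theorem}\label{thm.half}
If a McCulloch-Pitts network has full period and $|V|>n/2$, then there
are $i,j$ in $V$ such that
$\left|\Pr[f_i(x)=x_j]-\frac12\right|\ge 1/(2n^2)$.
\end{theorem}
\begin{proof}
Let $I_{ij}$ be the probability that flipping $x_j$ changes $f_i(x)$.
A threshold function is nondecreasing or nonincreasing in each variable,
and so
\begin{equation}\label{eq.inf}
I_{ij}=\bigl|{\bf E}\,(2f_i(x)-1)(2x_j-1)\bigr|
      =\bigl|2\Pr[f_i(x)=x_j]-1\bigr|.
\end{equation}
Obtain $x'$ from $x$ by choosing the bits in $V$ afresh. Given $x$,
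there are $2^{|V|}$ equally likely values of $x'$, while only
$2^{n-|V|}$ states have an image that agrees with $\Phi(x)$ on $V$.
Hence $\Phi(x')$ and $\Phi(x)$ differ on $V$ with probability at least
$1/2$. Choosing the fresh bits one at a time shows that this probability
is at most $\frac12\sum_{i,j\in V}I_{ij}$. Therefore one of these
$I_{ij}$ is at least $1/n^2$.
\end{proof}

\section{Rings of neurons}\label{sec.ring}

A zero-one vector is {\em constant on\/} a nonempty set $S$ of
coordinates if its bits in $S$ are all equal. We use two involutions:
\begin{itemize}
\item[] $R_S$ flips all the bits in $S$ if the vector is constant on $S$;
\item[] $N_S$ flips all the bits in $S$ if the vector is not constant on $S$.
\end{itemize}
Otherwise they do nothing. Both commute with complementation. Products
of mappings are applied from right to left.

Fix $m\ge 2$ and write $M=2^{m-1}$. Vectors $w=(w_0,\ldots,w_{m-1})$
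will be called {\em words,\/} their coordinates {\em wires,\/} and the
mappings $N_S$ {\em gates.\/} For instance, a gate on one wire is the
identity and a gate on two wires exchanges their contents. A {\em
layer\/} is the product of the gates $N_S$ over the blocks $S$ of a
partition of the wires that has at least one block of size one. A {\em
program\/} is a sequence $F_0,F_1,\ldots,F_{L-1}$ of layers. A word and
its complement form a {\em class.\/} The product $G=F_{L-1}\cdots F_0$
fixes the two constant words and permutes the $M-1$ nonconstant classes.
If it permutes them in a single cycle, then we call the program {\em
transitive.\/}

Given a program whose length $L$ is a power of two, and positive
integers $q,n$ such that
\begin{equation}\label{eq.size}
n\ge qmL+\log_2L+2,
\end{equation}
we construct a mapping $\Phi$ of $\{0,1\}^n$. Form $q$ {\em rings,\/}
each consisting of $L$ {\em registers\/} $W_0,\ldots,W_{L-1}$ of $m$
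neurons. The remaining neurons $1,2,\ldots,r$ form the {\em clock.\/}
Let $\Psi$ be the mapping that leaves the clock alone and, in each ring
and for each $j$, applies $F_j$ to the word in $W_j$ and moves the
result to $W_{j+1 \bmod L}$. Note that $\Psi^L$ acts on each register
separately, as a conjugate of $G$.

List all the registers, beginning with $W_0$ of the first ring. In each
register $W=W_j$, choose a neuron $k_W$ whose wire is a block of size
one in $F_j$. Define a chain
\[
S_1\subset S_2\subset\cdots\subset S_h=\{1,2,\ldots,n\}
\]
by setting $S_i=\{1,\ldots,i\}$ for $i\le r$ and then, for each register
$W$ in turn, adding first $W\setminus\{k_W\}$ and next $k_W$. Finally,
set
\begin{equation}\label{eq.phi}
U=R_{S_1}R_{S_2}\cdots R_{S_h},\qquad \Phi=\Psi U.
\end{equation}
With no rings at all, $\Phi$ would be the network of~\cite{CG} with
every other bit complemented. The factors that we add for each register
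splice a short cycle into a long one, much as the zero state is spliced
into the cycle of a linear shift register~\cite{Golomb}.

\begin{theorem}\label{thm.period}
The mapping $\Phi$ has full period if and only if the program is
transitive.
\end{theorem}
\begin{proof}
Suppose that the program is transitive. Call $A$ a {\em stage\/} if it
is one of $S_1,\ldots,S_r$ or the union of the clock with an initial
segment of the list of registers. Let $U_A$ be the product of those
factors $R_S$ of $U$ for which $S\supseteq A$, in their original order.
We prove the following by induction over the stages.
\begin{quote}
If $x$ is constant on $A$, then its trajectory is next constant on $A$
after exactly $\ell=2^{|A|-1}$ steps, and
$\Phi^\ell(x)=\Psi^\ell(U_Ax)$.
\end{quote}
For $A=S_1$, this is the definition of $\Phi$. For the last stage, it
says that each constant state leads to the other in exactly $2^{n-1}$
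steps with no constant state in between, and so $\Phi$ has full period.

Assume the statement for $A$ and let $A'$ be the next stage. Let $x$ be
constant on $A'$. Then so is $y=U_{A'}x$, and by symmetry we may assume
that $y$ is zero on $A'$. Divide the trajectory of $x$ into {\em
rounds\/} of $\ell$ steps. It can be constant on $A'$ again only at the
end of a round, and until that happens, $U_{A'}$ has no effect after the
first round. The other factors of $U_A$ act within $A'$. The mapping
$\Psi^\ell$ acts separately on $A$, on $A'\setminus A$, and on the
remaining neurons, and it fixes the constant vectors on each of these
sets. (This is obvious when $A'$ lies in the clock; otherwise
(\ref{eq.size}) makes $\ell$ a multiple of $2L$.) Hence it suffices to
show that the state is next constant on $A'$ after exactly
$2^{|A'\setminus A|}$ rounds, and that it is then zero on $A'$.

{\sc Case 1:} {\em $A'\setminus A$ is a neuron of the clock.}\\
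Here $U_A=R_AU_{A'}$. Starting from $y$, each round flips the bits in
$A$ and keeps the new bit. Two rounds are needed, and they restore zero.

{\sc Case 2:} {\em $A'\setminus A$ is a register $W$.}\\
Here $U_A=R_AR_BU_{A'}$ with $B=A'\setminus\{k_W\}$. Let $g$ be the
action of $\Psi^\ell$ on $W$. It is conjugate, by a product of layers,
to $G^{\ell/L}$. Since $\ell/L$ is a power of two and $M-1$ is odd, $g$
permutes the nonconstant classes in a single cycle. Since $G^{M-1}$
fixes every class, its square is the identity; since $\ell/L$ is even,
$g^{M-1}$ is the identity.

Describe the state on $A'$ by a pair $(p,w)$, where $p$ is the common
bit on $A$ and $w$ is the word in $W$. Let $e$ be the word with $0$ at
$k_W$ and $1$ elsewhere. The first round takes $(0,0)$ to $(0,ge)$. A
round that starts in a state not constant on $B$ takes $(p,w)$ to
$(1-p,gw)$. The word $g^je$ is constant on $W\setminus\{k_W\}$ only if
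$M-1$ divides $j$. After round $M-1$, which is odd, the pair is $(0,e)$,
and this is not constant on $B$. After round $2M-2$, the pair is
$(1,e)$, and this is constant on $B$. Thus the pairs after rounds
$1,2,\ldots,2M$ are
\[
(0,ge),\;(1,g^2e),\;\ldots,\;(1,g^{2M-2}e),\;(1,0),\;(0,0).
\]
Only the last is constant on $A'$, and $2M=2^{|W|}$. This completes the
induction.

Conversely, suppose that the program is not transitive. Let $W$ be the
first register on the list and define $e$ as above. Some orbit $O$ of
$G$ on the nonconstant classes avoids the class of $e$. Consider the
states in which every word of the first ring, when carried by $\Psi$ to
$W$, has its class in $O$. None of them is constant on
$W\setminus\{k_W\}$, and so $U$ alters only their clock. They form a
nonempty proper subset of $\{0,1\}^n$ that $\Phi$ maps into itself.
\end{proof}

\begin{theorem}\label{thm.threshold}
The mapping $\Phi$ is a McCulloch-Pitts network. Integer weights and
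thresholds for it can be computed from the program in time polynomial
in~$n$.
\end{theorem}
\begin{proof}
Use the coordinates $\xi_k=2x_k-1$. Each coordinate of $\Psi$ is an
output $k$ of some gate $N_S$, with $S=\{k\}$ for neurons of the clock.
This output is the sign of
\[
\lambda=\sum_{l\in S}\xi_l-(|S|-1)\xi_k,
\]
because $\xi_k\lambda=1$ if $x$ is constant on $S$ and
$\xi_k\lambda\le -1$ otherwise. By the choice of the chain,
$S\subseteq S_i\setminus S_{i-1}$ for some $i$ (where $S_0=\emptyset$).

Let $j$ be the largest subscript such that $x$ is constant on $S_j$.
The factors of $U$ that act on $x$ are $R_{S_j},\ldots,R_{S_1}$.
Therefore the corresponding coordinate of $\Phi(x)$ is
\begin{equation}\label{eq.value}
{\rm sign}\,\lambda \;\mbox{ when } j<i,\qquad
(-1)^{j-i+1}\xi_1 \;\mbox{ when } j\ge i.
\end{equation}
The linear form $D_a=\sum_{l\in S_a}(\xi_1-\xi_l)$ vanishes when
$a\le j$ and has the sign of $\xi_1$ when $a>j$. We claim that
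(\ref{eq.value}) is the sign of the first nonzero term of
\[
\lambda-\xi_1,\;\; D_i,\;\; -D_{i+1},\;\;\ldots,\;\;
(-1)^{h-i}D_h,\;\; (-1)^{h-i+1}\xi_1 .
\]
If $j\ge i$, then $\lambda=\xi_1$ and the claim is immediate. If $j<i$
and $\lambda\ne\xi_1$, then $\lambda-\xi_1$ has the sign of the nonzero
integer $\lambda$. If $j<i$ and $\lambda=\xi_1$, then $D_i$ has that
sign.

All the terms are integers of absolute value at most $2n$. Multiplying
them by decreasing powers of $2n+1$ and adding, we get a single linear
form whose sign is that of the first nonzero term.
\end{proof}

For instance, two exchanges rotate three wires, and this program is
transitive. With one ring and a clock of three neurons, it gives a
network of nine neurons and period $512$.

\section{What can a ring compute?}\label{sec.prog}

In this section, bits are added modulo two. We need first a transitive
program that leaves most wires unchanged for a long time. Associate with
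each word the bits $c_j=w_j+w_{j+1}$ $(0\le j\le m-2)$ and the integer
$c$ that has these binary digits, $c_0$ being the least significant.
This numbers the classes $0,1,\ldots,M-1$, with $0$ for the constant
class. Given $b$ with $2\le b\le m-3$, define the {\em counter\/} of the
word to be the integer $t$ with binary digits
\[
c_1+c_0+1,\;\; c_2+c_0+1,\;\;\ldots,\;\; c_b+c_0+1,
\]
and write $z=(w_{b+1},\ldots,w_{m-1})$. Words correspond one-to-one to
triples $(c_0,t,z)$.

\begin{lemma}\label{lem.counter}
There is a transitive program with fewer than $2m$ layers whose product
$\Gamma$ runs through the nonconstant classes in the order
\begin{equation}\label{eq.order}
1,\,3,\,5,\,\ldots,\,M-1,\,M-2,\,M-4,\,\ldots,\,2
\end{equation}
and satisfies $\Gamma(c_0,t,z)=(c_0,t+1,z)$ whenever $t\le 2^b-3$.
\end{lemma}
\begin{proof}
For $1\le j\le m-2$, the gate $N_{\{0,\ldots,j\}}$ flips $c_j$ if one of
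$c_0,\ldots,c_{j-1}$ is $1$, and it changes no other digit of $c$. The
product $\Gamma_1$ of these gates therefore replaces $c$ by
$-c \bmod M$; it keeps $w_{m-1}$. The gate
$\Gamma_2=N_{\{1,\ldots,m-1\}}$ does nothing if $c\le 1$; otherwise it
flips $w_{m-1}$ and the single digit $c_0$. Take
$\Gamma=(\Gamma_2\Gamma_1)^2$, with one gate in each layer. Modulo $M$,
its four factors act by
\begin{align*}
c&\mapsto -c\mapsto -c-1\mapsto c+1\mapsto c+2
  &&\mbox{for odd $c<M-1$,}\\
c&\mapsto -c\mapsto -c+1\mapsto c-1\mapsto c-2
  &&\mbox{for even $c\ge 4$,}
\end{align*}
and in both cases $w_{m-1}$ is flipped twice. The two remaining
nonconstant classes go by $M-1\mapsto M-2$ and $2\mapsto 1$. This gives
(\ref{eq.order}). If $t\le 2^b-3$, then one of the displayed cases
applies, $t$ increases by one, and $c_{b+1},\ldots,c_{m-2},w_{m-1}$ stay
as they were. These last bits determine $z$.
\end{proof}

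Next, we make the gates change a single wire.

\begin{lemma}\label{lem.flip}
Let $S$ be a set of two or three wires and let $y,u,i,j$ be four other
wires. The mapping that flips $w_y$ when $w$ is not constant on $S$, and
changes nothing else, is a product of $O(1)$ gates on these wires, each
of size at most four.
\end{lemma}
\begin{proof}
Write $X_y$ for the flip of wire $y$ and $Z_{yu}$ for the exchange
$N_{\{y,u\}}$. Call a permutation $\pi$ of the contents of the four
wires {\em available\/} if some product of gates of the kind allowed
applies $\pi$ when $w$ is not constant on $S$ and is the identity
otherwise. The available permutations form a group that is closed under
conjugation by gates on the four wires. We have to show that it contains
$X_y$.

Consider
\begin{equation}\label{eq.J}
J_y=N_SN_{S\cup\{y\}}.
\end{equation}
When $w$ is not constant on $S$, this acts as $X_y$. When $w$ is
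constant on $S$, it exchanges $w_y$ with the common bit on $S$. Hence
$J_yJ_uJ_yZ_{yu}$ acts as $X_uZ_{yu}$ in the first case and as the
identity in the second. So $X_uZ_{yu}$ is available, and so is its
square $X_uX_y$; the same holds for any two of the four wires.

With $N=N_{\{y,i,j\}}$, the available permutation $NX_uX_yN$ flips $u$
and $y$ when $w_i\ne w_j$, and it flips $u,i,j$ when $w_i=w_j$. The
available permutation $(X_uX_i)(X_jZ_{ij})$ flips only $u$ when
$w_i\ne w_j$, and it flips $u,i,j$ when $w_i=w_j$. Their product $Y$
adds $w_i+w_j$ to $w_y$. Finally, $(YX_uX_i)^2=X_y$.
\end{proof}

Choose a {\em reference\/} wire $\rho$ and call $v_i=w_i+w_\rho$ the
{\em relative bit\/} of wire $i$. Lemma~\ref{lem.flip} with
$S=\{\rho,i\}$ adds $v_i$ to $v_y$, and with $S=\{\rho,i,j\}$ it adds
$v_i\vee v_j$. Since $v_iv_j=v_i+v_j+(v_i\vee v_j)$, each of the
instructions
\begin{equation}\label{eq.toffoli}
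v_y\leftarrow v_y+v_i,\qquad v_y\leftarrow v_y+v_iv_j
\end{equation}
takes $O(1)$ gates.

Say that a Boolean function has {\em width $p$ and depth $d$\/} if it is
a coordinate of a composition of $d$ mappings
$\{0,1\}^p\rightarrow\{0,1\}^p$ whose coordinates are polynomials of
degree at most two modulo two (the input being padded with zeros). A
circuit of fan-in two gives such a representation with the same depth
and with width at most its size. The next lemma uses the technique of
Ben-Or and Cleve~\cite{BC} for computing in memory that is already full;
see also~\cite{BCKLS}.

\begin{lemma}\label{lem.compute}
Let $\varphi$ be a function of width $p$ and depth $d\ge 1$ on a set $I$
of wires, unchanged when all its arguments are flipped, and let
$y\notin I$. The mapping that adds $\varphi(w)+\varphi(0)$ to $w_y$ is a
product of $O(4^dp^3)$ gates of size at most four. It uses $O(dp)$
further wires, whose contents are arbitrary and are restored at the end.
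\end{lemma}
\begin{proof}
Take one of the further wires as the reference, so that
$\varphi(w)=\varphi(v)$, and work with relative bits. Let $a_i$ be the
vector computed from $v$ by the first $i$ mappings, plus the vector
computed from $0$. Then $a_i$ is a quadratic function of $a_{i-1}$ that
may be taken with no constant term. As every bit equals its own square,
$a_i=\beta_i(a_{i-1},a_{i-1})$ for some bilinear $\beta_i$.

We show by induction how to add $a_i$ to a block of target wires. For
$i=0$, use (\ref{eq.toffoli}). For $i>0$, reserve two new blocks of $p$
wires, and let $\mu,\nu$ be their initial contents. Add $a=a_{i-1}$ to
the first block, then to the second, then to the first, then to the
second; this restores both. Before each of these four additions, use
(\ref{eq.toffoli}) to add to the target the value of $\beta_i$ on the
current contents of the two blocks. In all, the target receives
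\[
\beta_i(\mu,\nu)+\beta_i(\mu+a,\nu)+\beta_i(\mu+a,\nu+a)
+\beta_i(\mu,\nu+a)=\beta_i(a,a).
\]
This takes four recursive calls and $O(p^3)$ other gates. At the last
level, keep only the coordinate that is wanted.
\end{proof}

\section{Pseudorandom number generators}\label{sec.prng}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
In all three parts, the program has the form
\begin{equation}\label{eq.program}
E,\quad \mbox{identity layers},\quad \mbox{$E$ in reverse order},\quad
\mbox{the program of Lemma~\ref{lem.counter}},
\end{equation}
where $E$ is a sequence of layers to be chosen and the identity layers
make the length $L$ a power of two. Layers are involutions, and so the
third part undoes the first, as in Bennett's reversible
computation~\cite{Ben}. The product is $\Gamma$, whatever $E$ may be. By
Theorems~\ref{thm.period} and~\ref{thm.threshold}, we get a
McCulloch-Pitts network of full period.

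Both $m$ and $L$ will be polynomial in $b$. Take
$b=\lceil n^{2\delta}\rceil$ with $\delta>0$ so small that
$mL\le n^{\varepsilon/2}$, and take as many rings as (\ref{eq.size})
allows. There are then at least $n^{1-\varepsilon}$ rings, and they
contain $(1-o(1))n$ neurons. The clock is never recorded.

Let us run $\Psi$ for $T$ steps from a uniformly random state. All the
states that it visits are uniformly distributed. Thus, except with
probability at most $T2^{2-m}$, none of them is constant on
$W\setminus\{k_W\}$ for the first register $W$, in which case $\Phi$ and
$\Psi$ produce the same history in the rings. Trace each word back under
$\Psi$ to its most recent visit to $W_0$. The triples $(c_0,t,z)$ found
there are independent and uniformly distributed. Except with probability
$O(nT2^{-b})$, they all have $t\le 2^b-3-T$. So, at a cost of
\begin{equation}\label{eq.error}
O(nT2^{-b})
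\end{equation}
in the advantage, we may fix such values of $t$ and assume that each
word enters $E$ on its successive laps as
\[
(c_0,t,z),\;(c_0,t+1,z),\;(c_0,t+2,z),\;\ldots,
\]
the vectors $z$ of different words being independent and uniformly
distributed.

Set aside some of the wires $b+2,\ldots,m-2$ and let the {\em key\/} $K$
of a word consist of their bits relative to wire $m-1$. The key is the
same on every lap, it is uniformly distributed, and it is independent of
the other wires in $z$. Both $K$ and the digits of $t$ are affine
functions of $w$ that are unchanged by complementation. Consequently
Lemma~\ref{lem.compute} applies to functions of $(K,t)$. All the target
and auxiliary wires below are additional wires in the range
$b+2,\ldots,m-2$.

\medskip
{\sc Part} (i). We use Nisan's theorem~\cite{Nis} in the following form.
For a suitable $\ell=O(b)$, let $K$ consist of a random $a$ in
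$\{0,1\}^\ell$ and independent random affine mappings $h_1,\ldots,h_b$
of $\{0,1\}^\ell$. For $t$ with binary digits $t_1,\ldots,t_b$, least
significant first, let $C(K,t)$ be the first bit of
$h_1^{t_1}\cdots h_b^{t_b}(a)$. Then every test that reads
$C(K,0),\ldots,C(K,2^b-1)$ once, in order, with $b$ bits of memory has
advantage at most $2^{-b}$, even if its transitions depend arbitrarily
on the position.

Writing the affine mappings as matrices of order $\ell+1$ and
multiplying them along a balanced binary tree shows that $C$ has
polynomial width and depth $O(\log b)$. Let $E$ be the sequence given by
Lemma~\ref{lem.compute}, with one gate in each layer, that adds $C(K,t)$
plus a constant to a wire $y$. In each ring, record the neuron that
carries $y$ immediately after $E$. On its successive laps, a word shows
there the bits $C(K,t),C(K,t+1),\ldots$, all shifted by one bit that is
independent of $K$.

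Replace these sequences by random ones, one word at a time. In any one
replacement, fix the shift and the sequences of all the other words. The
test then becomes a test of the kind allowed in Nisan's theorem. Its
total advantage is therefore at most $n2^{-b}$ plus (\ref{eq.error}),
which is less than $2^{-n^\delta}$ when $T\le 2^{n^\delta}$ and $n$ is
large. Every step of the construction takes polynomial time.

\medskip
{\sc Part} (ii). Take $C_b$ from (A) and read its argument as a pair
$(t,i)$ of $b$-bit integers. By Lemma~\ref{lem.compute}, there is a
polynomial $p=p(b)$ such that, for any fixed $i$, adding $C_b(K,(t,i))$
plus a constant to a wire takes at most $p$ gates and at most $p$ other
wires, the counter and the key included. Let $s=bp$. Let $E$ perform
this addition on new wires $u_1,\ldots,u_s$ with $i=1,\ldots,s$ in turn,
reusing the auxiliary wires. Then $m\le s+p$ and $E$ has at most $s^2$
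layers. Choose $L$ with $s^3\le L<2s^3$.

The words have independent keys and no word uses the same argument
$(t,i)$ twice. By (A), replacing $C_b(K,\cdot)$ with a random function,
one word at a time, changes the probability of acceptance negligibly;
here we use the fact that $n$ is polynomial in $b$. The error
(\ref{eq.error}) is negligible as well. After the replacement, the
contents of $u_1,\ldots,u_s$ at the end of $E$ are independent unbiased
bits, over all words and all laps.

Recording these wires in the register that follows $E$ shows each such
bit at most once, which proves the first assertion. For the second,
record them in all the registers between $E$ and its reverse, at every
$L$-th step. Again each bit is shown at most once, and the recorded
fraction of each ring is at least
\[
\frac{s}{s+p}\cdot\frac{L-2s^2-2m}{L}=1-o(1).
\]

\medskip
{\sc Part} (iii). Following Ishai, Kushilevitz, Ostrovsky, and
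Sahai~\cite{IKOS}, we use a local generator to spread the cost of the
pseudorandom function over many outputs. Begin $E$ as in Part (ii). Add
wires $u'_1,\ldots,u'_s$ and $y_1,\ldots,y_s$, and define a seed
$\sigma$ by $\sigma_i=w_{u_i}+w_{u'_i}$. Take $P_s$ from (B). Each of
its outputs shares an input with fewer than $d^2s^2$ others. Greedy
colouring therefore splits the $s^3$ outputs into at most $d^2s^2$
batches so that the outputs in one batch have disjoint sets of inputs.
As no output is constant for large $s$, a batch has at most $s$ outputs.

Extend $E$ by treating the batches in turn. For each batch and each $j$,
add its $j$-th output, evaluated at $\sigma$, plus a constant to the
wire $y_j$. This output is a function of at most $2d$ wires that is
unchanged by complementation. By Lemma~\ref{lem.compute}, the addition
takes $O(1)$ gates and $O(1)$ auxiliary wires. Give each $y_j$ its own
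auxiliary wires. Then the additions in one batch use disjoint sets of
wires and avoid wire $0$, and so the whole batch takes $O(1)$ layers.
Immediately after each batch, record the neurons that carry the wires
$y_j$ used in it. We now have $m=O(s)$ and may take $L=O(s^2)$. Thus
$s^3$ of the $O(s^3)$ neurons in each ring are recorded.

As in Part (ii), we may replace the seeds of all words on all laps by
independent random ones. By (B), we may then replace the polynomially
many strings $P_s(\sigma)$ by independent random strings. The bits
recorded for one word on one lap are the partial sums of the bits added
to each $y_j$, shifted by quantities independent of those bits. Taking
partial sums is a bijection, and so the recorded bits are now
independent and unbiased.
\end{proof}

\section{How many networks have full period,\\ and can they be
recognized?}\label{sec.count}

Two networks are {\em isomorphic\/} if one arises from the other by
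renumbering neurons and complementing bits. Chv\'atal and
Goldsmith~\cite{CG} found $2$ isomorphism classes of networks of full
period for $n=3$ and $56$ for $n=4$, and they expected rapid growth.

\begin{theorem}\label{thm.count}
There are $2^{\Omega(n\log n)}$ pairwise nonisomorphic McCulloch-Pitts
networks with $n$ neurons and full period.
\end{theorem}
\begin{proof}
Let $m$ be the largest power of two with $8m^2\le n$. Use one ring with
$L=4m$ and the program (\ref{eq.program}), where $E$ consists of any $m$
layers whose blocks are triples, apart from one or two single wires.
There are $m^{(2/3-o(1))m}$ such layers, and so $2^{\Omega(n\log n)}$
choices of $E$. We shall show that only $2^{O(n)}$ of them give networks
isomorphic to any one network $\Phi^*$ of full period.

In any network, draw an arc from $j$ to $i$ if $I_{ij}>1/3$.
Isomorphisms preserve these arcs. In a network of full period, the
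functions $2f_i-1$ are orthonormal; by (\ref{eq.inf}) and Bessel's
inequality, $\sum_iI_{ij}^2\le 1$, and so at most eight arcs leave each
neuron.

In our networks, $\Phi$ and $\Psi$ agree on the ring at all but a
fraction $o(1)$ of the states. Flipping one input of a gate on three
wires changes each of its outputs with probability $1/2$. Therefore, for
$0\le l<m$, an arc joins a neuron of $W_l$ to a neuron of $W_{l+1}$
precisely when their wires lie in the same block of $F_l$. An
isomorphism onto $\Phi^*$ sends the $m$ wires, followed through
$W_0,\ldots,W_m$, to $m$ directed paths of length $m$. These paths and
the arcs of $\Phi^*$ determine $E$. There are at most
$(n8^m)^m=2^{O(n)}$ ways of choosing the paths.
\end{proof}

In particular, full period is far from determining the network. It also
admits no efficient test, unless ${\rm P}={\rm PSPACE}$.

\begin{theorem}\label{thm.pspace}
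Deciding whether a McCulloch-Pitts network with given integer weights
and thresholds has full period is PSPACE-complete under polynomial-time
Turing reductions.
\end{theorem}
\begin{proof}
A trajectory can be followed for $2^n$ steps in polynomial space. For
hardness, we use a result of Eppstein~\cite[Theorem~3 and
Observation~9]{Epp}: given a circuit $\Lambda$ of Toffoli gates (the
second instruction in (\ref{eq.toffoli})), an input $a$, and a positive
integer $T$ in binary, computing $\Lambda^T(a)$ is PSPACE-hard under
Turing reductions. By Theorems~\ref{thm.period}
and~\ref{thm.threshold}, it suffices to construct in polynomial time a
program whose transitivity decides one specified bit of $\Lambda^T(a)$.

Take the least $b$ with $2^b\ge 2T+2$. Use $m-1$ as the reference wire
and let $\Lambda$ act on the relative bits of wires in the range
$b+2,\ldots,m-2$, with enough wires to spare for
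Lemma~\ref{lem.compute}. Put the specified bit on wire $m-2$, so that it
is the leading digit of $c$. Define
\[
\tau(t)=\max(0,\min(t,2T-t)),\qquad
\Delta(c_0,t,z)=(c_0,t,\Lambda^{-\tau(t)}z).
\]
By Lemma~\ref{lem.counter} and bijectivity, $\Gamma$ maps the words with
$t\ge 2^b-2$ to words with $t\in\{0,2^b-1\}$, and $\Delta$ fixes all of
these. It follows that $\Gamma'=\Delta\Gamma\Delta^{-1}$ is obtained by
applying $\Lambda^{-1}$ if $t<T$, or $\Lambda$ if $T\le t<2T$, and then
applying $\Gamma$. Comparisons have logarithmic depth, and so
Lemma~\ref{lem.compute}, used once for each conditional Toffoli gate,
gives a program of polynomial length for $\Gamma'$. This program is
transitive.

Consider the classes $c=1$ and $c=M/2+1$, which $\Delta$ fixes, and a
third class that has $c_0=1$, $t=T$, and $a$ on the wires of $\Lambda$.
The image of the third class under $\Delta^{-1}$ is an odd number whose
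leading digit is the specified bit of $\Lambda^T(a)$. By
(\ref{eq.order}), the two values of this bit give the two opposite
cyclic orders of our three classes on the cycle of $\Gamma'$.
Multiplying a cycle by a fixed $3$-cycle on three of its points yields
one cycle for one of these orders and three cycles for the other.

It remains to program a $3$-cycle on three given nonconstant classes.
Take two wires $y,u$ other than the reference, and let $S$ in
(\ref{eq.J}) consist of all the remaining wires. Then $(J_yJ_u)^2$
cyclically permutes the three nonconstant classes that are constant on
$S$ and fixes all the others. Three distinct nonzero vectors of relative
bits either are linearly independent or have sum zero. The linear
instructions in (\ref{eq.toffoli}) carry any triple to any other of the
same type in $O(m^2)$ steps, and one Toffoli instruction turns the
triple just found into an independent one. Conjugation therefore gives
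the required $3$-cycle. Append it to the program for $\Gamma'$ and pad
with identity layers.
\end{proof}

Our results are asymptotic. The networks of Theorem~\ref{thm.main} are
large, their weights have up to $O(n\log n)$ bits, and we have not run
them through {\tt SmallCrush}. We do not know whether one-way functions
alone suffice in part (ii), nor how close to $1/2$ the constant in
part (iii) can be.

\begin{thebibliography}{99}

\bibitem{AK} B.~Applebaum and E.~Kachlon, Sampling graphs without
forbidden subgraphs and unbalanced expanders with negligible error, in:
{\em Proc.\ 60th IEEE Symposium on Foundations of Computer Science,\/}
2019.

\bibitem{Ben} C.H.~Bennett, Logical reversibility of computation, {\em
IBM Journal of Research and Development\/} 17 (1973), 525--532.

\bibitem{BC} M.~Ben-Or and R.~Cleve, Computing algebraic formulas using
a constant number of registers, {\em SIAM Journal on Computing\/} 21
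(1992), 54--58.

\bibitem{BCKLS} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and
F.~Speelman, Computing with a full memory: catalytic space, in: {\em
Proc.\ 46th ACM Symposium on Theory of Computing,\/} 2014.

\bibitem{CG} V.~Chv\'atal and M.~Goldsmith, Can brains generate random
numbers?, arXiv:1208.6451.

\bibitem{CGY} V.~Chv\'atal, M.~Goldsmith, and N.~Yang, McCulloch-Pitts
brains and pseudorandom functions, arXiv:1603.01573.

\bibitem{EH} Y.M.~Elyada and D.~Horn, Can dynamic neural filters produce
pseudo-random sequences?, in: {\em Proc.\ ICANN 2005,\/} Springer,
211--216.

\bibitem{Epp} D.~Eppstein, The complexity of iterated reversible
computation, arXiv:2112.11607.

\bibitem{Gol} O.~Goldreich, Candidate one-way functions based on
expander graphs, Electronic Colloquium on Computational Complexity,
TR00-090, 2000.

\bibitem{Golomb} S.W.~Golomb, {\em Shift Register Sequences,\/}
Holden-Day, 1967.

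\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai,
Cryptography with constant computational overhead, in: {\em Proc.\ 40th
ACM Symposium on Theory of Computing,\/} 2008.

\bibitem{LS} P.~L'Ecuyer and R.~Simard, TestU01: A C library for
empirical testing of random number generators, {\em ACM Transactions on
Mathematical Software\/} 33 (2007), Article 22.

\bibitem{MP} W.S.~McCulloch and W.~Pitts, A logical calculus of the
ideas immanent in nervous activity, {\em Bulletin of Mathematical
Biophysics\/} 5 (1943), 115--133.

\bibitem{NR} M.~Naor and O.~Reingold, Number-theoretic constructions of
efficient pseudo-random functions, {\em Journal of the ACM\/} 51 (2004),
231--262.

\bibitem{Nis} N.~Nisan, Pseudorandom generators for space-bounded
computation, {\em Combinatorica\/} 12 (1992), 449--461.

\bibitem{ZA} A.~Zapata-Cort\'es and J.~Aracena, Hamiltonian dynamics of
Boolean networks, arXiv:2501.03175.

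\end{thebibliography}

\end{document}
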